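# Identifying a Finite Mixture of Bradley–Terry Models from One Comparison per User

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data are usually pooled from people who disagree, and often each person contributes a single anonymous comparison. Generic identifiability of the population from such data has been established only when it consists of two types. We settle the question for any number of types: a generic mixture of $k\ge2$ Bradley–Terry models is determined by its pairwise win rates if and only if there are at least $2k+1$ items. We also treat arbitrary fixed mixing weights and sparse comparison graphs. For mixtures of multinomial logits on larger slates, we determine the largest identifiable number of types up to a factor $1+o(1)$.

## 1 Introduction

Pairwise comparisons are a basic source of supervision in ranking, recommendation and learning from human feedback. The standard model for them, due to Bradley and Terry (1952), assumes that all users share one utility function. A heterogeneous population is better described by a mixture of such models (McFadden and Train, 2000). Most guarantees for learning these mixtures need several comparisons from each user, or a whole ranking (Oh and Shah, 2014; Zhao et al., 2016). Much less is known when the answers of a user cannot be linked (see Sec. E for related settings).

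In that case the learner sees only the population's win rate for each pair, and some mixtures cannot be recovered. For example, two equally large groups with opposite utilities make every win rate $1/2$. Such examples have led to the use of larger slates (Chierichetti et al., 2018) and of ternary preferences (Chidambaram et al., 2025). They leave open whether the failure is typical or exceptional. Zhang et al. (2022) proved that it is exceptional for two types, which are identifiable outside a null set once there are five items. Their proof counts the solutions of one explicit polynomial system. To our knowledge, the problem has remained open for three or more types, whatever the number of items.

We solve it for every number $k$ of types. If the mixing weights are known, any comparison graph containing $k$ edge-disjoint Hamilton cycles identifies generic utilities (Sec. 3). If the weights are unknown, $2k+1$ items are necessary and sufficient (Sec. 4.1), and with many items only about $k+\frac12$ pairs per item need to be compared (Sec. 4.2). With $3k$ items, the unknown weights need not be generic (Sec. 4.3). Finally, the count of parameters remains asymptotically exact when each user chooses from a larger slate (Sec. 5).

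## 2 Preliminaries

There are $n\ge2$ items and $k\ge2$ types. A type is a utility vector $u\in\mathcal U=\mathbb R^n/\mathbb R\mathbf 1$. A user of type $u$ who is offered a slate $S\subseteq[n]$ chooses $a\in S$ with probability
$$p_{a,S}(u)=\frac{x_a}{\sum_{b\in S}x_b},\qquad x_a=e^{2u_a}.$$
This is the multinomial logit model, and its restriction to pairs is the Bradley–Terry model. With our scaling, the winning margin of $a$ over $b$ is $\tau(u_a-u_b)$, where $\tau=\tanh$.

A mixture is a pair $\theta=(w,\mathbf u)$. Here $w$ is a vector of $k$ positive weights summing to one, and $\mathbf u=(u^1,\dots,u^k)\in\mathcal U^k$. A mixture thus has $kn-1$ parameters. Each user has an independent type drawn from $w$ and answers one query.

The queried pairs are the edges of a *comparison graph* $G$, oriented arbitrarily. The distribution of the answers is equivalent to the vector of margins
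$$T_G(\theta)=\sum_{j=1}^k w_j\,t(u^j),\qquad t(u)=\big(\tau(u_a-u_b)\big)_{ab\in G}.$$

**Definition 1.** A *rival* of $\theta$ is a mixture $\tilde\theta$ that gives the same answer probabilities and is not obtained from $\theta$ by relabeling the types. We call $\theta$ *identifiable* if it has no rival. We call it *identifiable with known weights* if it has no rival with $\tilde w=w$.

Rivals are unrestricted. They may have tied items or repeated types, so they include mixtures of fewer than $k$ types. "Almost every" refers to Lebesgue measure, and a property is *generic* if it holds on an open set of full measure. We write $D$ for the differential and $\mathbf e_i$ for a coordinate vector.

We use the classical decompositions of Walecki (see Alspach, 2008). The complete graph $K_{2k}$ splits into $k$ Hamilton paths, and $K_{2k+1}$ splits into $k$ Hamilton cycles. Both are written out in the proof of Lem. 5.

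## 3 Mixtures with Known Weights

We begin with the case in which the sizes of the groups are known. It includes uniform mixtures. The lemmas and proofs are in Sec. B.

**Theorem 1.** *Suppose that $G$ contains $k$ edge-disjoint Hamilton cycles. For every $w$ and almost every $\mathbf u$, the mixture $(w,\mathbf u)$ is identifiable from $T_G$ with known weights. In particular, this holds for $G=K_n$ whenever $n\ge2k+1$.*

The proof first shows that the comparisons not involving an item $q$ determine the utilities of the other items locally. As the $k$ utilities of $q$ vary, its margins sweep out a sum of $k$ curves. The curvature of this sum determines the curves, and each curve determines one type.

**Remark (number of pairs).** The theorem uses $kn$ pairs for $k(n-1)$ unknowns. If $n\le2k-1$, there are more unknowns than pairs, and almost no mixture is identifiable.

**Remark (random designs).** For fixed $k$, a random $2k$-regular graph splits into Hamilton cycles with probability tending to one (Kim and Wormald, 2001). So it is enough to compare each item with $2k$ others according to such a graph.

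## 4 Mixtures with Unknown Weights

We now recover the weights together with the utilities. The proofs are in Sec. C.

### 4.1 The Identifiability Threshold

The following is our main result.

**Theorem 2.** *Suppose that all pairs of items are compared. If $n\ge2k+1$, almost every mixture of $k$ Bradley–Terry models is identifiable. If $n\le2k$, almost every such mixture has a continuum of rivals.*

The critical case is $n=2k+1$. There are then $kn$ margins and $kn-1$ parameters, so the model is a hypersurface. Its normal vector $\lambda$ at a mixture defines a function $u\mapsto\langle\lambda,t(u)\rangle$, which has a critical point at each type. The main step is to prove that these critical points are nondegenerate. We do so by spreading the utilities of each type along a path in Walecki's decomposition. The paths are chosen so that one Hessian concentrates on a single cycle, where it can be computed.

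**Remark (comparison with previous results).** For $k=2$, the theorem gives the five-item result of Zhang et al. (2022), without computer algebra. In general, pairwise margins on $n$ items identify up to $\lfloor(n-1)/2\rfloor$ generic types.

**Remark (the exceptional set).** The null set cannot be removed for any $n$. Two types $u$ and $-u$ of equal weight contribute zero to every margin, whatever $u$ is. Outside the null set, the margins determine the population's average utility differences and its choice probabilities on every slate.

### 4.2 Sparse Designs and Estimation

With many items, most pairs can be left out. Let $\operatorname{dist}$ denote the Euclidean distance between mixtures, minimized over relabelings.

**Corollary 1.** *For $n\ge2k+1$ there is a graph $G$ with at most $(k+\frac12)(n+2k-2)$ edges such that almost every $\theta$ has the following properties.*

1. *It is identifiable from $T_G$.*
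2. *Let $\mathcal K$ be a compact set of mixtures containing $\theta$. Compare each pair of $G$ exactly $m$ times, and let $\hat\theta\in\mathcal K$ be a least-squares fit to the empirical margins. Then $\mathbb E\operatorname{dist}(\hat\theta,\theta)^2\le C(\theta,\mathcal K)/m$.*

*On a graph with fewer than $kn-1$ edges, almost no mixture is identifiable.*

**Remark (the constant).** The constant $C(\theta,\mathcal K)$ depends on the instance. We do not claim that it is polynomial in $k$.

### 4.3 Arbitrary Weights

Theorem 2 says nothing about a particular weight vector, such as the uniform one. A few more items cover all of them.

**Theorem 3.** *Suppose that $n\ge3k$ and all pairs are compared. For every $w$ and almost every $\mathbf u$, the mixture $(w,\mathbf u)$ is identifiable.*

Unlike in Thm. 1, a rival may have any weights.

## 5 Mixtures on Larger Slates

Suppose now that each user chooses one item from a slate of size $s\ge3$, and that all such slates are offered. The choice probabilities lie in an affine space of dimension $N=(s-1)\binom ns$. The next theorem is proved in Sec. D.

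**Theorem 4.** *Let $s\ge3$ and $n\ge2s+2$. Almost every mixture of $k$ multinomial logits is identifiable from the slates of size $s$ if*
$$k\le\frac Nn\Big(1-\frac{s}{n-s+2}\Big)-3n .$$
*If $k>(N+1)/n$, almost every such mixture has a continuum of rivals.*

**Remark (comparison with previous results).** Whenever $s=o(n)$, the threshold is $(1+o(1))N/n$. For triples it is $n^2/3+O(n)$. The results on triples of Chierichetti et al. (2018), Tang (2020) and Zhang et al. (2022) concern two types.

## 6 Conclusions and Open Questions

One anonymous comparison per user identifies a generic population of $k$ types exactly when there are at least $2k+1$ items. On larger slates, the number of identifiable types asymptotically matches the count of parameters. Several questions remain.

*Exact thresholds in the other settings.* We have not decided the case $n=2k$ with known weights, or whether $3k$ can be lowered to $2k+1$ in Thm. 3. The two bounds of Thm. 4 differ in their lower-order terms.

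*General comparison graphs.* It is natural to ask whether edge-disjoint spanning trees can replace the Hamilton paths in Lem. 1. A similar question arises for rigidity in $\ell_p$ spaces (Dewar et al., 2022).

*Efficient learning.* Our results are statistical. We do not know whether a smoothed mixture can be learned from single comparisons with time and sample size polynomial in both $n$ and $k$.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $n,\ k,\ s$ | Number of items, number of types, slate size |
| $\mathcal U$ | Utility vectors modulo constants |
| $\theta=(w,\mathbf u)$, $\tilde\theta$ | A mixture and a rival |
| $\tau$ | The function $\tanh$ |
| $t(u)$, $T_G(\theta)$ | Margins of a type and of a mixture |
| $p(u)$ | Choice probabilities of a type on slates of size $s$ |
| $\mathbf u_A$ | Utilities of all types, restricted to the items in $A$ |
| $u_P(g)$ | Utilities decreasing along the path $P$ in steps of $g$ |
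| $\sigma^P$ | Limit of $t(u_P(g))$ as $g\to\infty$ |

## B Proofs of Section 3

Three standard facts are used throughout.

**(F1)** If a matrix depends analytically on a point of $\mathbb R^d$ and is injective at one point, then it is generically injective.

**(F2)** If an analytic map on a connected open subset of $\mathbb R^d$ takes values in an affine space of dimension less than $d$, then its level set through almost every point contains a curve. This follows from the constant rank theorem.

**(F3)** If the mixtures that have a rival form a set of positive measure, then on some open ball there is a $C^2$ map assigning a rival to each mixture. The same holds when $w$ is fixed, with or without the requirement $\tilde w=w$.

To see (F3), note that the relation "$\tilde\theta$ is a rival of $\theta$" is semialgebraic in the coordinates $x=e^{2u}$. Its projection is therefore semialgebraic, and has interior if it has positive measure. The map is then given by definable choice and $C^2$ cell decomposition (van den Dries, 1998, Chapters 6 and 7).

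Let $P=(a_1,\dots,a_n)$ be a Hamilton path of $G$. The *gaps* $u_{a_r}-u_{a_{r+1}}$ are coordinates on $\mathcal U$, and we write $\partial_e$ for the derivative in the gap of $e\in P$. Let $u_P(g)$ be the point at which all gaps equal $g$. Put $\sigma^P_{ab}=1$ if $a$ precedes $b$ on $P$, and $\sigma^P_{ab}=-1$ otherwise. A pair *spans* the edges of $P$ between its endpoints, and its *length* is their number.

**Lemma 1.** *As $g\to\infty$,*
$$t(u_P(g))\to\sigma^P,\qquad \frac{\partial_e t(u_P(g))}{\tau'(g)}\to\pm\mathbf e_e\quad(e\in P).$$
*If $G$ contains $k$ edge-disjoint Hamilton paths, then $D_{\mathbf u}T_G(w,\mathbf u)$ is injective for generic $\mathbf u$ and every $w$.*

The next two lemmas concern one item, with utilities $v=(v_1,\dots,v_k)$, compared with $m\ge2k$ *anchor* items with utilities $u_b^j$. Define curves in $\mathbb R^m$ by
$$\gamma_j(y)=\big(\tau(y-u_b^j)\big)_{b\in[m]} .$$
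The configuration is *regular* if $u^j_1,\dots,u^j_m$ are distinct for each $j$, and the $2k$ vectors $\gamma_j'(v_j),\gamma_j''(v_j)$ are linearly independent.

**Lemma 2.** *A generic configuration is regular.*

**Lemma 3.** *Take a regular configuration with $v=v^0$. Let $\tilde\gamma_j$ be the curves of arbitrary anchor utilities $\tilde u_b^j$, and let $w,\tilde w$ be positive. Suppose that a $C^2$ map $\phi$ satisfies*
$$\sum_jw_j\gamma_j(v_j)=\sum_j\tilde w_j\tilde\gamma_j(\phi_j(v))\tag{1}$$
*for all $v$ near $v^0$. Then there is a permutation $\pi$ such that, for all $j$ and $b$,*
$$\tilde w_{\pi(j)}=w_j,\qquad \phi_{\pi(j)}(v^0)-\tilde u_b^{\pi(j)}=v_j^0-u_b^j .$$

*Proof of Lem. 1.* The first limit is immediate. A pair of length $\ell$ has entry $\pm\tau'(\ell g)$ in $\partial_et$ if it spans $e$, and entry zero otherwise. The only pair of length one that spans $e$ is $e$ itself, and $\tau'(\ell g)/\tau'(g)\to0$ for $\ell\ge2$. This gives the second limit.

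Now take $u^j=u_{P_j}(g)$ for edge-disjoint paths $P_1,\dots,P_k$. After rescaling, the columns of $D_{\mathbf u}T_G$ converge to distinct coordinate vectors, so they are independent for large $g$. The weights only rescale columns. Apply (F1). ∎

*Proof of Lem. 2.* The differences $y_{jb}=v_j-u_b^j$ are free variables. Keep the first $2k$ anchors, and let $y_{jb}\to\infty$ for $b\notin\{2j-1,2j\}$. The matrix of the $2k$ vectors becomes block diagonal. Since $\tau''=-2\tau\tau'$, a block with arguments $y,y'$ has determinant $2\tau'(y)\tau'(y')(\tau(y)-\tau(y'))$. This is nonzero for $y\ne y'$. Apply (F1). ∎

*Proof of Lem. 3.* The left side of (1) has a differential of rank $k$. Hence $\phi$ has a local inverse $v=\chi(\tilde v)$. Substitute it in (1), and differentiate in $\tilde v_l$ and $\tilde v_{l'}$ with $l\ne l'$. The right side vanishes, so
$$\sum_jw_j\big(\gamma_j''\,\partial_l\chi_j\,\partial_{l'}\chi_j+\gamma_j'\,\partial_l\partial_{l'}\chi_j\big)=0 .$$
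By regularity, $\partial_l\chi_j\,\partial_{l'}\chi_j=0$ in a neighborhood. Each row of the invertible matrix $D\chi$ thus has exactly one nonzero entry, whose position is locally constant. After relabeling, $\phi_j$ depends only on $v_j$.

Fix $j$ and drop it from the notation. Differentiating (1) in $y=v_j$ gives
$$w\,\tau'(y-u_b)=\tilde w\,\phi'(y)\,\tau'(\phi(y)-\tilde u_b)\quad\text{for all } b.\tag{2}$$
So $\phi'>0$. Since $\tau'=\cosh^{-2}$, there is a positive function $r$, independent of $b$, such that
$$\cosh(\phi(y)-\tilde u_b)=r(y)\cosh(y-u_b).\tag{3}$$

Take three anchors $a,b,c$. Their utilities are distinct, so there are nonzero $\alpha,\beta$ with
$$e^{u_c}=\alpha e^{u_a}+\beta e^{u_b},\qquad e^{-u_c}=\alpha e^{-u_a}+\beta e^{-u_b}.\tag{4}$$
These equations are equivalent to the identity $\cosh(y-u_c)=\alpha\cosh(y-u_a)+\beta\cosh(y-u_b)$ on an interval. By (3), that identity also holds for $\tilde u$, on the range of $\phi$. Hence $\tilde u$ satisfies (4) with the same $\alpha,\beta$.

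Multiplying the two equations in (4) gives
$$1=\alpha^2+\beta^2+2\alpha\beta\cosh(u_a-u_b),$$
and likewise for $\tilde u$. Thus $|\tilde u_a-\tilde u_b|=|u_a-u_b|$ for all $a,b$. It follows that $\tilde u_b=\kappa u_b+C$ for a sign $\kappa$ and a constant $C$.

The function $y\mapsto\cosh(y-u_a)/\cosh(y-u_b)$ is strictly monotone. By (3), it takes the same value at $y$ and at $\kappa(\phi(y)-C)$, so these two numbers are equal. Since $\phi'>0$, we get $\kappa=1$ and $\phi(y)=y+C$. Then (2) gives $\tilde w=w$. ∎

*Proof of Thm. 1.* Suppose that the claim fails. By (F3), there is a $C^2$ map $\mathbf u\mapsto\tilde{\mathbf u}$ on a ball such that $(w,\tilde{\mathbf u})$ is a rival of $(w,\mathbf u)$.

Every item $q$ has at least $2k$ neighbors, and $G-q$ contains $k$ edge-disjoint Hamilton paths. By Lem. 1 and 2, we may shrink the ball so that the following hold throughout it.

- For every $q$, the differential of $T_{G-q}$ in the utilities of $[n]\setminus\{q\}$ is injective.
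- Every $q$ forms a regular configuration with its neighbors as anchors.
- For every edge $ab$, the $k$ numbers $u_a^j-u_b^j$ are distinct.

Fix $q$, put $A=[n]\setminus\{q\}$, and normalize all utilities to vanish at one item of $A$. We have
$$T_{G-q}(w,\mathbf u_A)=T_{G-q}(w,\tilde{\mathbf u}_A).$$
The left side has a differential of rank $k(n-2)$, which is the number of coordinates of $\tilde{\mathbf u}_A$. By the chain rule, the differential of $T_{G-q}(w,\cdot)$ is injective at $\tilde{\mathbf u}_A$ as well. The left side does not depend on $\mathbf u_q$, so neither does $\tilde{\mathbf u}_A$.

Now start from the center of the ball and vary only $v=\mathbf u_q$. The margins on the edges at $q$ satisfy (1). By Lem. 3, there is a weight-preserving permutation $\pi_q$ such that, at the center,
$$\tilde u_q^{\pi_q(j)}-\tilde u_b^{\pi_q(j)}=u_q^j-u_b^j$$
for every $j$ and every neighbor $b$ of $q$. These $k$ differences are distinct, so $\pi_q=\pi_b$. Since $G$ is connected, a single permutation carries $\mathbf u$ to $\tilde{\mathbf u}$. This contradicts the definition of a rival. ∎

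## C Proofs of Section 4

We first state a criterion that is used again in Sec. D. It is a real form of the tangency criterion of Chiantini and Ciliberto (2006) and Chiantini et al. (2014).

Let $f$ be either the map $t$ on the complete graph or the map $p$ of Sec. D. Both are injective on $\mathcal U$. Put $\hat f=(1,f)$, and let $W(\mathbf u)$ be the span of the vectors $\hat f(u^j)$ and the images of $D\hat f(u^j)$, for $j\in[k]$.

**Lemma 4.** *Suppose that some $\mathbf u$ satisfies the following two conditions.*

*(a) $\dim W(\mathbf u)=kn$.*

*(b) If $D^2\hat f(u^1)[\eta,\xi]\in W(\mathbf u)$ for all $\xi\in\mathcal U$, then $\eta=0$.*

*Then almost every mixture is identifiable from $\sum_jw_jf(u^j)$.*

For $\lambda\in\mathbb R^{\binom n2}$, write $F_\lambda(u)=\langle\lambda,t(u)\rangle$.

**Lemma 5.** *Let $n=2k+1$. There is a $\mathbf u$ for which the square linear system*
$$F_\lambda(u^j)=1,\qquad DF_\lambda(u^j)=0\qquad(\text{all } j)\tag{5}$$
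*in the unknown $\lambda$ is nonsingular, and the Hessian of the resulting $F_\lambda$ is nonsingular at one of the types.*

*Proof of Lem. 4.* Let $M(\mathbf u)$ have the $kn$ spanning vectors of $W(\mathbf u)$ as columns, and let $\xi_1,\dots,\xi_{n-1}$ be a basis of $\mathcal U$. Together, (a) and (b) say that the linear map
$$(\eta,z_1,\dots,z_{n-1})\mapsto\big(D^2\hat f(u^1)[\eta,\xi_i]-M(\mathbf u)z_i\big)_i$$
is injective. By (F1) and symmetry, a generic $\mathbf u$ satisfies (a), and satisfies (b) at every type. Call such a $\mathbf u$ *good*.

Suppose that the conclusion fails, and take the map $\theta\mapsto\tilde\theta$ from (F3). Shrink its domain so that $\mathbf u$ is good. Put $\hat T(\theta)=\sum_jw_j\hat f(u^j)$. By (a), $D\hat T(\theta)$ is injective. Since $\hat T(\theta)=\hat T(\tilde\theta)$, the map $\theta\mapsto\tilde\theta$ is a local diffeomorphism. We may therefore shrink the domain to a product of a ball of weights and a ball of utilities on which $\tilde{\mathbf u}$ is also good.

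The space $W(\mathbf u)$ is spanned by $\hat T(\theta)$ and the image of $D\hat T(\theta)$. Hence $W(\tilde{\mathbf u})=W(\mathbf u)$.

Fix $\mathbf u$ and move $w$. For every $l$ and $\xi$, the vector $D\hat f(\tilde u^l)[\xi]$ stays in the fixed space $W(\mathbf u)$, so its derivative lies there too. By (b) at $\tilde u^l$, the velocity of $\tilde u^l$ is zero. Thus $\tilde{\mathbf u}$ depends only on $\mathbf u$.

As $w$ varies, the vectors $\hat T(w,\mathbf u)$ span the $k$-dimensional space $L=\operatorname{span}_j\hat f(u^j)$. They all lie in $\operatorname{span}_l\hat f(\tilde u^l)$, so this span equals $L$. For each $l$ we can therefore write
$$\hat f(\tilde u^l)=\sum_j\alpha_j(\mathbf u)\hat f(u^j),$$
where the coefficients are differentiable and sum to one.

Differentiate this identity in $\mathbf u$ and reduce modulo $L$. The left side has rank at most $n-1$. By (a), the right side has rank $(n-1)\,|\{j:\alpha_j\ne0\}|$. So exactly one coefficient is nonzero, and $\tilde u^l$ equals some $u^j$.

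The $\tilde u^l$ are distinct by (a), so they are a permutation of the $u^j$. The weights then agree, because the $\hat f(u^j)$ are independent. Hence $\tilde\theta$ is a relabeling of $\theta$, a contradiction. ∎

*Proof of Lem. 5.* We (i) choose the paths, (ii) solve (5) when all gaps are infinite, (iii) make the gaps of one type finite, and (iv) compute the Hessian at that type.

**(i)** Label the items by $\mathbb Z_{2k}\cup\{o\}$ and the types by $j=0,\dots,k-1$. Consider the zigzag paths
$$Z_j=(j,\ j+1,\ j-1,\ j+2,\ j-2,\ \dots,\ j+k).$$
The edges of $Z_j$ are the pairs whose sum is $2j$ or $2j+1$ modulo $2k$. So these paths partition $K_{2k}$. Joining both ends of $Z_j$ to $o$ gives Hamilton cycles $C_j$ that partition $K_{2k+1}$.

The $r$-th edge of $Z_j$ has difference $\pm r$. Hence $C_j$ contains exactly one *diameter* $\{a,a+k\}$, namely the middle edge of $Z_j$. Delete it to obtain a Hamilton path $P_j$. Every pair of items is now either a diameter or an edge of exactly one $P_j$.

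Put $h=\lfloor k/2\rfloor$. The first $k$ items of $Z_j$ form the arc
$$I_j=\{h+j-k+1,\dots,h+j\}.$$
Direct $P_j$ so that it visits $I_j$, then $o$, then the remaining items. Orient the diameters as $d_i=(h+i,\ h+i+k)$ for $i=0,\dots,k-1$. Exactly one endpoint of $d_i$ lies in $I_j$, and it is $h+i$ precisely when $i\le j$. Therefore
$$\Sigma_{ji}:=\sigma^{P_j}_{d_i}=\begin{cases}+1,&i\le j,\\-1,&i>j.\end{cases}$$
Column $0$ of $\Sigma$ is $\mathbf 1$, and the differences of consecutive rows are $2\mathbf e_1,\dots,2\mathbf e_{k-1}$. So $\Sigma$ is invertible.

**(ii)** Take $u^j=u_{P_j}(g_j)$, and write the derivative equations in (5) as
$$\partial_eF_\lambda(u^j)/\tau'(g_j)=0\qquad(e\in P_j).$$
By Lem. 1, the coefficients of the system extend continuously to $g_j=\infty$. When all $g_j$ are infinite, the system says that $\lambda$ vanishes on every path and that $\Sigma(\lambda_{d_i})_i=\mathbf 1$. This system is nonsingular, with solution $\lambda=\mathbf e_{d_0}$.

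**(iii)** Let $*$ be the type whose cycle contains $d_0$. Then $d_0$ goes from the first item of $P_*$ to the last. Orient the edges of $P_*$ forward, and let $\ell_i$ be the length of $d_i$ along $P_*$. We have $\ell_0=n-1$, and $\ell_i\ge2$ for all $i$.

Keep $g_j=\infty$ for $j\ne*$, and let $g_*=g$ be large and finite. The system is still nonsingular, and its solution is supported on $P_*$ and the diameters. Put $\varepsilon=e^{-2g}$. As $g\to\infty$,
$$\tau(\ell g)=1+O(\varepsilon^\ell),\qquad \tau'(\ell g)\sim4\varepsilon^\ell,\qquad \tau''(\ell g)\sim-8\varepsilon^\ell .$$

Define
$$\alpha=\max_{e\in P_*}|\lambda_e|,\qquad \beta=\max\Big\{|\lambda_{d_0}-1|,\ \max_{i\ge1}|\lambda_{d_i}|\Big\}.$$
Both tend to zero by (ii). The derivative equation for $e\in P_*$ is
$$\lambda_e+\lambda_{d_0}\frac{\tau'((n-1)g)}{\tau'(g)}+\sum_{i\ge1:\ d_i\text{ spans }e}\pm\lambda_{d_i}\frac{\tau'(\ell_ig)}{\tau'(g)}=0 .\tag{6}$$
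It gives $\alpha=O(\varepsilon^{n-2}+\beta\varepsilon)$.

The $k$ value equations give
$$\Sigma(\lambda_{d_i})_i=\mathbf 1+O(\alpha+\varepsilon^{n-1}+\beta\varepsilon^2),$$
so $\beta=O(\alpha+\varepsilon^{n-1}+\beta\varepsilon^2)$. Combining the two bounds gives $\beta=O(\varepsilon^{n-2})$. The sum in (6) is then $O(\varepsilon^{n-1})$, and
$$\lambda_e=-(1+o(1))\,\varepsilon^{n-2}\qquad(e\in P_*).$$

**(iv)** In gap coordinates, the Hessian of $F_\lambda$ at $u^*$ has three parts.

- The edges of $P_*$ contribute the diagonal entries $\lambda_e\tau''(g)\sim8\varepsilon^{n-1}$.
- The diameter $d_0$ contributes $\lambda_{d_0}\tau''((n-1)g)\sim-8\varepsilon^{n-1}$ to every entry.
- The other diameters contribute $O(\beta\varepsilon^2)=O(\varepsilon^n)$.

The Hessian is therefore
$$8\varepsilon^{n-1}\big(I-\mathbf 1\mathbf 1^{\mathsf T}+o(1)\big).$$
The matrix $I-\mathbf 1\mathbf 1^{\mathsf T}$ has size $n-1$ and eigenvalues $1$ and $2-n$, so it is nonsingular. Fix a sufficiently large $g$. By continuity, the system and this Hessian remain nonsingular when the other $g_j$ are large and finite. ∎

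*Proof of Thm. 2.* If $2\le n\le2k$, then $kn-1>\binom n2$, and (F2) gives a continuum of rivals.

Let $n=2k+1$. Take $\mathbf u$ and $\lambda$ from Lem. 5, and relabel the types so that the Hessian is nonsingular at $u^1$. Nonsingularity of (5) gives condition (a) of Lem. 4. The functional $(-1,\lambda)$ vanishes on $W(\mathbf u)$, and its value on $D^2\hat f(u^1)[\eta,\xi]$ is $D^2F_\lambda(u^1)[\eta,\xi]$. This gives condition (b). So almost every mixture is identifiable.

For larger $n$, cover the items by $\lceil(n-1)/(2k)\rceil$ blocks of size $2k+1$, each containing item $1$. Almost every mixture has distinct weights and an identifiable restriction to every block. The weights match the types across blocks, and item $1$ aligns their utilities. Hence the mixture is identifiable. ∎

*Proof of Cor. 1.* Let $G$ consist of the pairs within the blocks just used. It has at most
$$k(2k+1)\Big\lceil\frac{n-1}{2k}\Big\rceil\le\Big(k+\frac12\Big)(n+2k-2)$$
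edges, and the preceding proof gives identifiability.

Condition (a) holds generically on every block. So $DT_G$ is injective at almost every $\theta$ and at its relabelings. Together with identifiability and compactness, this gives a constant $C$ such that
$$\operatorname{dist}(\theta',\theta)\le C\,\|T_G(\theta')-T_G(\theta)\|\qquad(\theta'\in\mathcal K).$$
Let $\bar T$ be the vector of empirical margins. Then $\|T_G(\hat\theta)-T_G(\theta)\|\le2\|\bar T-T_G(\theta)\|$, and each coordinate of $\bar T$ is unbiased with variance at most $1/m$. This proves the rate. The last claim follows from (F2). ∎

*Proof of Thm. 3.* Fix $w$ and suppose that the claim fails. By (F3), there is a $C^2$ map $\mathbf u\mapsto(\tilde w,\tilde{\mathbf u})$ to rivals on a ball $U$. We show that every nonempty open subset of $U$ contains a point at which $\tilde w$ is a permutation of $w$. By continuity, $\tilde w$ is then one fixed permutation of $w$ throughout $U$. After relabeling, this contradicts Thm. 1.

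Split the items into a set $B$ of size $k$ and a set $A$ of size at least $2k$. Normalize utilities at an item of $A$, and write $T_A$ for the margins within $A$. By Lem. 1 and 2, we may shrink the given open subset so that $D_{\mathbf u_A}T_A$ is injective and each item of $B$ is regular with anchors $A$. We have
$$T_A(w,\mathbf u_A)=T_A(\tilde w,\tilde{\mathbf u}_A).$$
So the differential of $T_A$ in all its arguments has rank at least $k(|A|-1)$ at $(\tilde w,\tilde{\mathbf u}_A)$. Its kernel has dimension at most $k-1$.

Fix $\mathbf u_A$. The differential of the map $\mathbf u_B\mapsto(\tilde w,\tilde{\mathbf u}_A)$ takes values in that kernel. Near a point where its rank is maximal, the level set of this map is thus a submanifold of $(\mathbb R^k)^B$ of codimension at most $k-1$.

The tangent space of this level set projects onto at least one of the $k$ factors. Otherwise, each factor would supply a nonzero functional vanishing on the tangent space, and these $k$ functionals would be independent. Let $q\in B$ index such a factor.

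By the implicit function theorem, we can vary $v=\mathbf u_q$ freely within the level set. Along this variation $\mathbf u_A$, $\tilde w$ and $\tilde{\mathbf u}_A$ are constant, so the margins between $q$ and $A$ satisfy (1). By Lem. 3, $\tilde w$ is a permutation of $w$. ∎

## D Proofs of Section 5

Let $V$ be the space of real vectors indexed by the pairs $(a,S)$ with $a\in S$ and $|S|=s$. Let $p(u)\in V$ be the vector of choice probabilities, and let $E(u)$ be the span of $p(u)$ and the image of $Dp(u)$.

Under permutations of the items, $V$ is the permutation module of shape $(n-s,s-1,1)$. Its three rows hold the items outside the slate, the rejected items, and the chosen item. Let $V_0\subset V$ be the Specht module of this shape. It is spanned by the polytabloids and is irreducible over $\mathbb R$ (James, 1978). By the hook length formula, its dimension is
$$N_0=(s-1)\binom ns\frac{n-2s+2}{n-s+2}=N\Big(1-\frac{s}{n-s+2}\Big).$$
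Let $\Pi$ be the orthogonal projection onto $V_0$. It commutes with permutations of the items.

**Lemma 6.** *For generic $u$, $\dim\Pi E(u)=n$.*

**Lemma 7.** *If $K\le N_0/n-n/2$, then $E(u^1)+\dots+E(u^K)$ has dimension $Kn$ for generic $u^1,\dots,u^K$.*

Given Lem. 6, Lem. 7 follows by the argument of Ådlandsvik (1987), in the form used by Taveira Blomenhofer and Casarotti (2023). We include the proof.

**Lemma 8.** *For generic $u$, the space $Q(u)=E(u)+\{D^2p(u)[\eta,\mathbf e_1]:\eta\in\mathcal U\}$ has dimension $2n-1$.*

*Proof of Lem. 6.* We work in the coordinates $x$, in which $p$ is homogeneous of degree zero. A polytabloid $\omega$ is specified by a triple $(a,b,c)$ and $s-2$ pairs $(a_l,b_l)$, all disjoint. Up to sign, its inner product with $p$ is
$$\Gamma_\omega(x)=\sum_R\operatorname{sgn}(R)\Big[\frac{x_a-x_b}{x_a+x_b+x(R)}+\frac{x_b-x_c}{x_b+x_c+x(R)}+\frac{x_c-x_a}{x_c+x_a+x(R)}\Big].$$
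Here $R$ contains one item from each pair, $x(R)=\sum_{i\in R}x_i$, and $\operatorname{sgn}(R)$ is $-1$ to the number of $b_l$ in $R$.

If $\alpha_1+\alpha_2+\alpha_3=0$, then $\sum_i\tau(\alpha_i)=-\prod_i\tau(\alpha_i)$. Apply this to the Bradley–Terry model with scores $x_i+x(R)/2$. It shows that the bracket equals $-(x_a-x_b)(x_b-x_c)(x_c-x_a)\,\psi(x(R))$, where
$$\psi(r)=\frac1{(x_a+x_b+r)(x_b+x_c+r)(x_c+x_a+r)} .$$
Writing the alternating sum as an integral gives
$$\Gamma_\omega=-(x_a-x_b)(x_b-x_c)(x_c-x_a)\prod_l(x_{a_l}-x_{b_l})\cdot J_\omega,$$
$$J_\omega=\int_{[0,1]^{s-2}}\psi^{(s-2)}\Big(\sum_l\big(r_lx_{a_l}+(1-r_l)x_{b_l}\big)\Big)\,dr .$$

At $x=\mathbf 1$ we have $\psi(r)=(2+r)^{-3}$ and $\partial\psi/\partial x_a=\frac23\psi'$. So $J_\omega(\mathbf 1)\neq0$. With $\kappa=\psi^{(s-1)}(s-2)/\psi^{(s-2)}(s-2)\ne0$, the derivative at $\mathbf 1$ in a direction $y$ is
$$\partial_y\log|J_\omega|=\kappa\,Y_\omega,\qquad Y_\omega=\tfrac23(y_a+y_b+y_c)+\tfrac12\sum_l(y_{a_l}+y_{b_l}).$$

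Fix $y$ with distinct coordinates, and put $x=\mathbf 1+\varepsilon y$. For small $\varepsilon>0$, every $\Gamma_\omega(x)$ is nonzero. A relation $\Pi\,\partial_zp=C\,\Pi p$ then means that $\partial_z\log|\Gamma_\omega|=C$ for all $\omega$. By (F1), it suffices to show that for small $\varepsilon$ this forces $z\in\mathbb Rx$.

Let $Z$ be a complement of $\operatorname{span}(\mathbf 1,y)$ in $\mathbb R^n$. Modulo $\mathbb Rx$, write $z=\varepsilon\zeta+(\nu/\kappa)y$ with $\zeta\in Z$ and $\nu\in\mathbb R$. Consider the vector $(\partial_z\log|\Gamma_\omega|)_\omega$ modulo constant vectors. As $\varepsilon\to0$, this linear function of $(\zeta,\nu)$ converges to
$$\Big(\rho_{ab}+\rho_{bc}+\rho_{ca}+\sum_l\rho_{a_lb_l}+\nu Y_\omega\Big)_\omega,\qquad \rho_{ab}=\frac{\zeta_a-\zeta_b}{y_a-y_b}.\tag{7}$$
It is enough to prove that the limit is injective.

Suppose that (7) is a constant vector. Since $n\ge2s+2$, any two pairs can serve as $(a_1,b_1)$ with the rest of $\omega$ unchanged. Hence $\rho_{ab}+\frac\nu2(y_a+y_b)$ has the same value $C'$ on all pairs. Substituting this, the entries of (7) become
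$$(s+1)C'-\tfrac\nu3(y_a+y_b+y_c).$$
They are constant only if $\nu=0$. Then $\rho$ is constant, so $\zeta\in\operatorname{span}(\mathbf 1,y)$, and therefore $\zeta=0$. ∎

*Proof of Lem. 7.* Write $E_0=\Pi E$. For generic arguments, let
$$\delta_m=n-\dim\Big(E_0(u)\cap\sum_{j<m}E_0(u^j)\Big).$$
This is the dimension gained by adding an $m$-th generic space. The sequence is nonincreasing and eventually zero, and $\delta_1=n$.

Suppose that $\delta_m=\delta_{m+1}<n$. The intersection above is then nonzero, and it is unchanged when one more generic space is added to the sum. By symmetry, it is also unchanged when one of the $m-1$ spaces is replaced by a new generic one. Replace them all, one at a time, and apply Fubini's theorem. We obtain a fixed nonzero vector that lies in $\sum_{j<m}E_0(u^j)$ for almost every $(u^1,\dots,u^{m-1})$.

The vectors with this property form a subspace of $V_0$ that is invariant under permutations of the items. By irreducibility it is all of $V_0$. So $m-1$ generic spaces already span $V_0$, and $\delta_m=0$.

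It follows that $\sum_m\delta_m=N_0$, and that each of the values $1,\dots,n-1$ occurs at most once. If $\delta_K<n$, then
$$N_0\le(K-1)n+n(n-1)/2,$$
which contradicts $K\le N_0/n-n/2$. So the sum of the $K$ projected spaces has dimension $Kn$, and so does the sum of the original spaces. ∎

*Proof of Lem. 8.* Suppose that $D^2p[\eta,\mathbf e_1]=Cp+Dp[\zeta]$. We show that $C$, $\zeta$ and $\eta$ all vanish. Summing over the items of one slate gives $C=0$.

Write $\bar\zeta_S=\sum_{b\in S}p_{b,S}\zeta_b$, so that
$$Dp_{a,S}[\zeta]=2p_{a,S}(\zeta_a-\bar\zeta_S).$$
The vector $D^2p[\eta,\mathbf e_1]$ vanishes on slates that omit item $1$. Hence $\zeta$ is constant on $[n]\setminus\{1\}$, that is, $\zeta=\beta\mathbf e_1$ in $\mathcal U$.

For $1\in S$ and $a\in S\setminus\{1\}$, we have $Dp_{a,S}[\mathbf e_1]=-2p_{a,S}p_{1,S}$. The logarithmic derivative of this quantity along $\eta$ must equal $\beta$, so
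$$2(\eta_a+\eta_1-2\bar\eta_S)=\beta .$$
Since $s\ge3$, any two items other than $1$ lie in a common such slate. So $\eta$ is constant on $[n]\setminus\{1\}$, and we normalize it to vanish there. Then $2\eta_1(1-2p_{1,S})=\beta$ for all $S\ni1$. For generic $u$ the numbers $p_{1,S}$ are not all equal, so $\eta_1=\beta=0$. ∎

*Proof of Thm. 4.* If $kn-1>N$, apply (F2).

Suppose that $k\le N_0/n-3n$, and put $K=k+2n-2$. By Lem. 7, there are $K$ types whose spaces $E$ have dimension $n$ and form a direct sum. Take a further type $u^1$ as in Lem. 8.

The intersection of $Q(u^1)$ with this direct sum has dimension at most $2n-1$. It therefore projects injectively into the sum of some $2n-1$ of the summands. Let $u^2,\dots,u^k$ be the types of the remaining $k-1$ summands. Then the sum
$$Q(u^1)\oplus E(u^2)\oplus\dots\oplus E(u^k)$$
is direct. This gives condition (a) of Lem. 4 for $f=p$. Taking $\xi=\mathbf e_1$ gives condition (b). ∎

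## E Related Work

**Mixtures observed through single choices.** The closest work is that of Zhang et al. (2022). They prove generic identifiability for mixtures of two Bradley–Terry models, two multinomial logits on triples, and two Plackett–Luce models. Chierichetti et al. (2018) identify every uniform mixture of two multinomial logits from slates of sizes two and three, and give algorithms. Tang (2020) studies two types with unequal weights. Our results allow any number of types, but they are generic and come without an efficient algorithm.

**Several observations per user.** Oh and Shah (2014) apply tensor methods to several comparisons made by one user. Zhao et al. (2016) prove generic identifiability of Plackett–Luce mixtures from complete rankings, and Zhao and Xia (2019) study partial orders. Li et al. (2026) estimate such mixtures for alignment. These approaches use the dependence among one user's preferences, which single choices do not reveal.

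**Hidden heterogeneity in preference learning.** Siththaranjan et al. (2024) and Chidambaram et al. (2025) give impossibility results for anonymous binary comparisons. Those results concern worst-case or unrestricted populations, so they are consistent with Thm. 2.

**Secant varieties and rigidity.** Lem. 4 and 7 adapt known arguments, as noted above. Verifying a rank condition at degenerate parameters is the idea behind the tropical method of Draisma (2008). Deleting one vertex to pass from local to global uniqueness parallels an argument of Tanigawa (2015) in rigidity theory. The mixed-derivative step in Lem. 3 is classical for sums of curves, and is used by Lachapelle et al. (2023) to identify additive decoders. The main new ingredients are the Hamilton path construction with its Hessian computation (Lem. 5), the recovery of arbitrary weights (Thm. 3), and the rank computation for slates (Lem. 6).
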